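\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}

\title{Hopf-type representation formulas and polynomial-time algorithms for certain non-separable high-dimensional optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Darbon and Meng obtained a Hopf-type formula for optimal control problems whose running cost is a quadratic in the velocity plus a convex piecewise affine function of the state. They require that a change of coordinates decouples the running cost. We replace decoupling by a sign condition on the force across each of $m$ hyperplanes that contain the kinks of the state cost. The condition holds in their setting. It also holds for the $\ell^1$ norm with any positive definite, diagonally dominant kinetic matrix, and, with the identity matrix, for total variation on a chain, pairwise distances on a line, and sorted $\ell^1$ norms. Under this condition, for every convex initial cost, the optimal trajectory has at most $2m+1$ parabolic arcs, and a Hopf-type formula with a finite-dimensional kernel solves the Hamilton--Jacobi equation. If the state cost is given by a rational linear program and the initial cost by an evaluation oracle, the value can be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For the $\ell^1$ norm the threshold is sharp: if diagonal dominance may fail by any fixed factor $1+\eta$, then exponentially many arcs can occur and high-precision evaluation is PSPACE-hard.
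\end{abstract}

\section{Introduction}

Planning the motion of robots or of groups of interacting agents leads to optimal control problems with many state variables. We study the problem
\begin{equation}\label{eq:oc}
V(x,t)=\inf\left\{\int_0^t\Big(\tfrac12\|\dot z(s)\|_{M^{-1}}^2-U(z(s))\Big)ds+\Phi(z(0))\colon z(t)=x\right\}.
\end{equation}
Here $x\in\R^n$, the kinetic matrix $M$ is symmetric positive definite, $\|v\|_M^2=\ip{v}{Mv}$, the potential $U\colon\R^n\to\R$ is concave and piecewise affine, and $\Phi\colon\R^n\to\R$ is the initial cost. The associated Hamilton--Jacobi partial differential equation (HJ PDE) is
\begin{equation}\label{eq:hj}
\partial_tV+\tfrac12\|\nabla_xV\|_M^2+U(x)=0\quad(t>0),\qquad V(x,0)=\Phi(x).
\end{equation}

Spatial grids for \eqref{eq:hj} have size exponential in $n$. For state-independent Hamiltonians, the Hopf formula avoids them by reducing each evaluation to a convex program in $\R^n$ \cite{DO}. For state-dependent Hamiltonians there are generalized Hopf and Lax formulas \cite{CDOY,YD,LT} and max-plus methods \cite{McE}, including a recent one for interacting particles \cite{AGLQ}. In general these methods discretize time or integrate the characteristics numerically. Exact finite-dimensional formulas are known only in special cases, such as \cite{CDM,CDM2}.

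The closest work is that of Chen, Darbon and Meng \cite{CDM}. They assume that $M=PP^T$ and that, in the coordinates $y=P^{-1}(x-u_0)$, the function $-U$ equals $\sum_i(a_iy_i^++b_iy_i^-)$ with $a_i,b_i>0$. For a linear initial cost, \eqref{eq:oc} then splits into $n$ scalar problems, which they solve in closed form. This gives a Hopf-type formula for convex $\Phi$, a piecewise quadratic optimal trajectory, and an ADMM algorithm whose convergence they prove without a rate. The assumption excludes any running cost that cannot be decoupled. For $U=-\|\cdot\|_1$, for instance, it forces $M$ to be diagonal.

In this paper we replace it by a sign condition, called (H) below, on $m$ hyperplanes that contain the kinks of $U$. The condition covers the problems of \cite{CDM} and several families of coupled problems. We prove three results.
\begin{itemize}
\item Under (H) and for convex $\Phi$, the optimal trajectory has at most $2m+1$ parabolic arcs. Hence $V$ has a Hopf-type representation whose kernel is an explicit maximum over $O(mn)$ real variables (Proposition~\ref{p:hopf}).
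\item Under the same assumptions, an adaptive algorithm converges geometrically with ratio $3/4$, down to any prescribed accuracy $\varepsilon$, and adds only $O(m)$ time nodes per round. If $U$ is given by a rational linear program and $\Phi$ by an evaluation oracle, then $V(x,t)$ is computable in time polynomial in the input size and $\log(1/\varepsilon)$ (Propositions~\ref{p:alg} and~\ref{p:bit}). No nondegeneracy of the trajectory is assumed.
\item For $U=-\|\cdot\|_1$, these results cover every diagonally dominant $M$. If dominance may fail by a fixed factor $1+\eta$, then $2^{n/6-1}$ arcs can be necessary, and evaluating $V$ to exponentially small error is PSPACE-hard (Proposition~\ref{p:sharp}).
\end{itemize}
We know of no earlier bound for these coupled problems that is polynomial in both $n$ and $\log(1/\varepsilon)$.

Several ingredients are known. The duality in Lemma~\ref{l:dual} is due to Rockafellar \cite{R}. The representation of $V$ as an envelope of the solutions with linear data, with a kernel defined by an infinite-dimensional problem, is due to Rockafellar and Wolenski \cite{RW}. Diagonal dominance plays a similar role in the boundary lemma of Tibshirani and Taylor for generalized lasso paths \cite{TT}, and lasso paths can be exponentially long in general \cite{MY}. Adaptive and graded time partitions have been used for continuous linear programs \cite{LB,FS}, and the convex hull property of Bernstein polynomials is classical. The layered counters in our hardness proof are adapted from Kawamura's work on initial value problems \cite{K}.

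Section~\ref{s:theory} introduces (H) and proves the representation formula. Section~\ref{s:alg} presents the algorithm and the sharpness result, and Section~\ref{s:sum} concludes. Technical lemmas and the longer proofs are in the appendices.

\section{Analytical solutions}\label{s:theory}

Write $f=-U$, and let $J(z)$ be the cost in \eqref{eq:oc} of a curve $z\in H^1(0,t;\R^n)$. Stars denote Legendre--Fenchel transforms. The set $\dom f^*$ is a polytope that contains all subgradients of $f$, and $f^*$ is continuous on it. An \emph{arc} is a piece of a curve that is a polynomial of degree at most two in time.

\subsection{A class of non-separable potentials}\label{s:class}

Consider $m\ge1$ hyperplanes $\ip{c_j}{y}=d_j$. A \emph{cell} is a nonempty level set of the map $y\mapsto(\operatorname{sgn}(\ip{c_j}{y}-d_j))_{j=1}^m$, where signs lie in $\{-1,0,1\}$. Cells are convex and relatively open. Our assumption is the following.

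\begin{quote}
\textbf{(H)} The convex function $f$ is affine on every cell. For each $j$ there is $e_j\in[-\infty,+\infty]$ such that, for all $y\in\R^n$ and $u\in\partial f(y)$,
\[
\ip{c_j}{y}>e_j\ \Rightarrow\ \ip{c_j}{Mu}\ge0,\qquad
\ip{c_j}{y}<e_j\ \Rightarrow\ \ip{c_j}{Mu}\le0.
\]
\end{quote}
It holds in each of the following three cases.

\begin{enumerate}
\item \emph{Diagonal dominance.} Let $f(y)=\sum_j\big(a_j(\ip{c_j}{y}-d_j)^++b_j(\ip{c_j}{y}-d_j)^-\big)$ with $a_j,b_j>0$. Put $G_{jk}=\ip{c_j}{Mc_k}$, and suppose that
\[
G_{jj}\min(a_j,b_j)\ge\sum_{k\ne j}|G_{jk}|\max(a_k,b_k)\qquad\text{for all }j.
\]
Subgradients have the form $u=\sum_k\sigma_kc_k$ with $\sigma_k\in[-b_k,a_k]$, where $\sigma_j=a_j$ above the $j$-th hyperplane and $\sigma_j=-b_j$ below it. Since $\ip{c_j}{Mu}=\sum_kG_{jk}\sigma_k$, (H) holds with $e_j=d_j$. The setting of \cite{CDM} is the case $m=n$, $G=I$, with $c_j$ the rows of $P^{-1}$. A coupled example is $f(y)=\sum_j|y_{j+1}-y_j|$ with $M=I$.

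\item \emph{Reflection symmetry.} Let $f$ be affine on the cells and invariant under the reflections
\[
R_jy=y-2\,\frac{\ip{c_j}{y}-d_j}{\ip{c_j}{Mc_j}}\,Mc_j .
\]
Then $0=f(R_jy)-f(y)\ge\ip{u}{R_jy-y}$, which is (H) with $e_j=d_j$. For $M=I$ this covers $\sum_{i<k}|y_i-y_k|$ and $\max_iy_i-\min_iy_i$, with $m=n(n-1)/2$. It also covers $\|y\|_\infty$ and all other sorted $\ell^1$ norms, with the $m=n^2$ hyperplanes $y_i=\pm y_k$ and $y_i=0$.

\item \emph{Several kinks per coordinate.} Let $M$ be diagonal and $f(y)=\sum_i\phi_i(y_i)$, with each $\phi_i$ convex and piecewise affine. For a kink of $\phi_i$, let $c_j$ be the $i$-th unit vector and let $e_j$ be a minimizer of $\phi_i$ in $[-\infty,+\infty]$.
\end{enumerate}

Let $T_F$ be the direction space of a cell $F$. There is a unique vector $u_F$ such that $Mu_F\in T_F$ and $\ip{u_F}{\cdot}$ agrees on $T_F$ with the linear part of $f|_F$. Every subgradient at a point of $F$ has the second property, so
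\begin{equation}\label{eq:uF}
y\in F,\quad u\in\partial f(y),\quad Mu\in T_F\qquad\Longrightarrow\qquad u=u_F .
\end{equation}

\subsection{The Hopf-type formula}

Let $N=2m+1$. For $x,p\in\R^n$ and $t\ge0$ define the kernel
\begin{equation}\label{eq:kernel}
V(x,t;p):=\max\left\{\ip{x}{q_N}-\sum_{k=1}^N\tau_k\Big(\frac{\|q_{k-1}\|_M^2+\ip{q_{k-1}}{Mq_k}+\|q_k\|_M^2}{6}+f^*(u_k)\Big)\right\}.
\end{equation}
The maximum is over $\tau_k\ge0$ with $\sum_k\tau_k=t$ and over $u_k\in\dom f^*$, and we set $q_0=p$, $q_k=q_{k-1}+\tau_ku_k$. Each feasible choice defines a broken line $w\colon[0,t]\to\R^n$ that starts at $p$ and has slope $u_k$ for a duration $\tau_k$. The Hopf-type formula is
\begin{equation}\label{eq:hopf}
V(x,t)=\max_{p\in\R^n}\{V(x,t;p)-\Phi^*(p)\}.
\end{equation}
The next proposition shows that it solves both \eqref{eq:oc} and \eqref{eq:hj}.

\begin{prop}\label{p:hopf}
Assume (H), and let $\Phi\colon\R^n\to\R$ be convex.
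\begin{itemize}
\item[(a)] For $t>0$, problem \eqref{eq:oc} has a unique optimal trajectory $\gamma$. It is continuously differentiable and consists of at most $2m+1$ arcs. Apart from its endpoints, each arc lies in one cell $F$ and has acceleration $Mu_F$.
\item[(b)] The value function satisfies \eqref{eq:hopf}. For $t>0$ the maximizer $p^*$ is unique, and $\gamma(s)=x-\int_s^tMw$, where $w$ is the broken line of any maximizer in \eqref{eq:kernel} at $p=p^*$.
\item[(c)] The value function is continuous on $\R^n\times[0,\infty)$, is continuously differentiable for $t>0$, and solves \eqref{eq:hj}. In particular, it is a viscosity solution.
\end{itemize}
\end{prop}

\begin{proof}
(a) By Lemma~\ref{l:dual}, $\gamma$ exists and is unique, $\dot\gamma$ is Lipschitz, and $\ddot\gamma=Mu$ with $u(s)\in\partial f(\gamma(s))$ almost everywhere. By (H), Lemma~\ref{l:shape} applies to each function $\ip{c_j}{\gamma}$ and gives two times outside of which the sign of $\ip{c_j}{\gamma}-d_j$ is locally constant. Removing these $2m$ times leaves at most $2m+1$ intervals, on each of which $\gamma$ stays in one cell $F$. There $\ddot\gamma\in T_F$, so $u=u_F$ almost everywhere by \eqref{eq:uF}.

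(b) For $t=0$ the formula reads $\Phi=\Phi^{**}$, and the maximizers form $\partial\Phi(x)$. Let $t>0$. The objective in \eqref{eq:kernel}, minus $\Phi^*(p)$, is the dual value $\D(w)$ of the broken line, as defined in \eqref{eq:D}. By Lemma~\ref{l:dual}, $\D(w)\le V(x,t)$, with equality exactly for $w^*=M^{-1}\dot\gamma$. By (a), $w^*$ is one of these broken lines. This proves (b), with $p^*=w^*(0)$.

(c) Let $R=\max_s\|\gamma(s)-x\|_{M^{-1}}$ and $q\in\partial\Phi(x)$. Comparing $\gamma$ with the constant curve gives
\[
\frac{R^2}{2t}\le\Big(\|q\|_M+t\max_{u\in\dom f^*}\|u\|_M\Big)R .
\]
So $p^*\in\partial\Phi(\gamma(0))$ stays bounded when $(x,t)$ does. Write $\tau_k=t\alpha_k$ in \eqref{eq:kernel}. On bounded sets, $V$ is then a maximum of polynomials in $(x,t)$ with uniformly bounded gradients. Hence $V$ is locally Lipschitz on $\R^n\times[0,\infty)$.

Fix $t>0$. The function $V(\cdot,t)$ is convex. If $q$ is a subgradient at $x$, then $\gamma$ minimizes $J(z)-\ip{q}{z(t)}$ with both endpoints free. The first variation, computed as in Lemma~\ref{l:dual}, gives $q=w^*(t)$. Thus $\nabla_xV(x,t)=w^*(t)$ exists. It is continuous in $(x,t)$, because it is locally bounded and the subgradient inequality passes to limits.

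Let $u$ be the last slope of $w^*$. Then $u\in\partial f(x)$, since $\partial f$ has a closed graph. Extend $w^*$ beyond $t$ with this slope. Its dual value, as a function of the terminal point and the horizon, is a minorant of $V$ that is smooth near $(x,t)$ and touches $V$ there. The time derivative of this minorant at $(x,t)$ is
\[
\ip{x}{u}-f^*(u)-\tfrac12\|w^*(t)\|_M^2=f(x)-\tfrac12\|\nabla_xV(x,t)\|_M^2 .
\]
So \eqref{eq:hj} holds wherever $V$ is differentiable. The gradient of the locally Lipschitz function $V$ therefore agrees almost everywhere with a continuous map, and $V$ is $C^1$ for $t>0$.
\end{proof}

\begin{rem}
By (b), the kernel is the value for the initial cost $\ip{p}{\cdot}$. Under the assumptions of \cite{CDM} it therefore reduces to the closed form found there. We do not claim a closed form in general. We add nothing on uniqueness among viscosity solutions, since the criterion in \cite[Lemma~A.11]{CDM} uses no relation between $M$ and $U$.
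\end{rem}

\begin{rem}
The min-plus extension of \cite{CDM} carries over. If $\Phi=\min_i\Phi_i$ for finitely many convex $\Phi_i$, exchanging the two minimizations gives $V=\min_iV_{\Phi_i}$. Every optimal trajectory is optimal for some $\Phi_i$, so under (H) it has at most $2m+1$ arcs.
\end{rem}

\section{Efficient numerical algorithms}\label{s:alg}

The objective in \eqref{eq:kernel} is not concave in general, so the formula does not by itself give an efficient method. We now approximate the switching times by solving only convex programs.

\subsection{Convex initial costs}

Rescaling time replaces $(M,f)$ by $(tM,tf)$ and preserves (H), so we take $t=1$ in this subsection. Let $\Lambda\ge1$ be an upper bound for $\|u\|_M$ on $\dom f^*$ and for $\|q\|_M$ at some $q\in\partial\Phi(x)$.

A \emph{mesh} $\T$ is a finite subset of $[0,1]$ that contains $0$ and $1$. On an interval $I=[\alpha,\beta]$, put $\sigma=(s-\alpha)/|I|$ and define the Bernstein polynomials $B_0=(1-\sigma)^2$, $B_1=2\sigma(1-\sigma)$, $B_2=\sigma^2$. An arc on $I$ can be written as $z=\sum_iB_ib_i$, and the $b_i$ are its \emph{control points}. For a continuous curve $z$ with one arc on each interval of $\T$, set
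\begin{equation}\label{eq:JT}
J_\T(z)=\Phi(z(0))+\int_0^1\Big(\tfrac12\|\dot z\|_{M^{-1}}^2+r\Big)ds,\qquad r=\sum_{i=0}^2B_if(b_i)\ \text{ on each interval}.
\end{equation}
Since $\int_Ir=\frac{|I|}3\sum_if(b_i)$, this is an explicit convex function of the control points. Let $V_\T$ be its minimum subject to $z(1)=x$. Convexity gives $r\ge f(z)$, so $J_\T\ge J$ and $V_\T\ge V(x,1)$.

\medskip
\noindent\textbf{Algorithm 1.} The parameters are a number of rounds $R$ and a resolution $h=2^{-l}$. Start with $\T=\{0,1\}$ and repeat the following steps $R$ times.
\begin{enumerate}
\item Starting from $[0,1]$, bisect every interval $K$ with $|K|>\max(h,\dist(K,\T))$ until none is left. Call the resulting intervals $K_k=[s_{k-1},s_k]$, $1\le k\le L$, \emph{elements}. Put $h_k=|K_k|$, $h_0=h_{L+1}=0$ and $\omega_k=(h_k+h_{k+1})/2$.
\item With $X_L=x$ and $v_k=(X_k-X_{k-1})/h_k$, compute the minimizer $X_0,\dots,X_L$ of
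\begin{equation}\label{eq:trap}
\Phi(X_0)+\sum_{k=1}^L\frac{h_k}2\|v_k\|_{M^{-1}}^2+\sum_{k=0}^L\omega_kf(X_k).
\end{equation}
\item Mark $K_1$ and $K_L$. Mark $K_k$ and its neighbors whenever $X_{k-1}$ and $X_k$ lie in different cells. For each $j$, mark $K_{k-1}$ and $K_k$ for the least $k$, if there is one, such that $\ip{c_j}{v_1},\dots,\ip{c_j}{v_k}$ include both a positive and a negative number.
\item Add the endpoints of the marked elements to $\T$.
\end{enumerate}
Output $\hat V=V_\T$ and the corresponding minimizer $\hat\gamma$.
\medskip

The graded nodes of step 1 are discarded after each round unless they belong to a marked element. This is why the mesh grows additively.

\begin{prop}\label{p:alg}
Assume (H), let $\Phi$ be convex, and let $0<\varepsilon<1$. Run Algorithm~1 with $R=\lceil\log_{4/3}(4\Lambda^2/\varepsilon)\rceil$ and with the largest $h=2^{-l}$ not exceeding $\varepsilon/(128\Lambda^2(1+21mR))$. Then $\T$ has at most $1+21mR$ intervals, $L=O(mR\log(1/h))$ in every round, and
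\[
V(x,1)\le J(\hat\gamma)\le\hat V\le V(x,1)+\varepsilon,\qquad
\max_{s\in[0,1]}\|\hat\gamma(s)-\gamma(s)\|_{M^{-1}}\le\sqrt{2\varepsilon}.
\]
\end{prop}

\begin{proof}
See Appendix~\ref{a:alg}.
\end{proof}

We say that a function is \emph{given by a linear program} if it is presented as $y\mapsto\min\{\ip{g}{\zeta}\colon Ay+B\zeta\le b\}$ with rational data. The explicit examples in Section~\ref{s:class}, with rational coefficients, have such presentations of polynomial size. For sorted $\ell^1$ norms, use that the sum of the $k$ largest $|y_i|$ equals $\min_\zeta\{k\zeta+\sum_i(|y_i|-\zeta)^+\}$.

\begin{prop}\label{p:bit}
Assume (H). Let the input consist of rational $M,x,\Lambda,c_j,d_j$, a linear program for $f$, and a convex $\Phi\colon\R^n\to\R$ presented as follows.
\begin{itemize}
\item[(a)] If $\Phi$ is a rational convex quadratic plus a function given by a linear program, then Algorithm~1, with the parameters above, runs in time polynomial in the input size and $\log(1/\varepsilon)$.
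\item[(b)] If $\Phi$ is given by an oracle that evaluates it at rational points to any prescribed accuracy, then $V(x,1)$ can be computed to within $\varepsilon$ in oracle time polynomial in the input size and $\log(1/\varepsilon)$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Only the mesh passes from one round to the next, and it lies in $h\mathbb Z$. So all $R+1$ minimizations are convex quadratic programs of polynomial bit size. Such programs can be solved exactly in polynomial time \cite{KTK}.

(b) Let $A(y)$ be the least running cost of a curve from $y$ to $x$. Then $A$ is convex and $V(x,1)=\min_y\{\Phi(y)+A(y)\}$. By \eqref{eq:coercive}, the minimum is attained where $\|y-x\|_{M^{-1}}\le4\Lambda$.

Put $\varrho=\|y-x\|_{M^{-1}}+1$. Straight lines show that $A\le f(x)+\varrho^2/2+\Lambda\varrho$ on the unit $\|\cdot\|_{M^{-1}}$-ball around $y$, while $A\ge f(x)-\Lambda^2/2$ everywhere. Hence any $q\in\partial A(y)$ has $\|q\|_M\le(\varrho+\Lambda)^2/2$. The value of \eqref{eq:oc} with initial cost $\frac\lambda2\|\cdot-y\|_{M^{-1}}^2$ lies between $A(y)-\|q\|_M^2/(2\lambda)$ and $A(y)$. So (a), with a large $\lambda$, evaluates $A$ to any accuracy in polynomial time. A convex function with such an oracle can be minimized over a ball, to within $\varepsilon$, in oracle-polynomial time \cite[Theorem~4.3.13]{GLS}. Apply this to $\Phi+A$.
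\end{proof}

\subsection{Sharpness of diagonal dominance}

For $U=-\|\cdot\|_1$, measure the coupling by
\[
\Delta(M)=\max_j\frac1{M_{jj}}\sum_{k\ne j}|M_{jk}| .
\]
For this potential, the assumption of \cite{CDM} is $\Delta(M)=0$.

\begin{prop}\label{p:sharp}
Let $U=-\|\cdot\|_1$ and $\Phi=\ip{p}{\cdot}$, and fix $\eta>0$.
\begin{itemize}
\item[(a)] If $\Delta(M)\le1$, the optimal trajectory has at most $2n+1$ arcs. For rational $M,p,x,t$, the value $V(x,t)$ can then be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.
\item[(b)] For every $n$ divisible by $6$ there is an instance with $\Delta(M)\le1+\eta$ whose optimal trajectory cannot be divided into fewer than $2^{n/6-1}$ arcs.
\item[(c)] Given rational $M,p,x,t,\varepsilon$ in binary with $\Delta(M)\le1+\eta$, computing $V(x,t)$ to within $\varepsilon$ is PSPACE-hard under polynomial-time Turing reductions.
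\end{itemize}
\end{prop}

\begin{proof}
Part (a) follows from the first case of Section~\ref{s:class} and Propositions~\ref{p:hopf}, \ref{p:alg} and~\ref{p:bit}. Parts (b) and (c) are proved in Appendix~\ref{a:hard}.
\end{proof}

\begin{rem}
The instances in (b) and (c) have ill-conditioned $M$ and exponentially large $t$, and (c) uses an exponentially small $\varepsilon$. Part (a) allows all three. We do not claim that (H) is necessary for an individual problem to be tractable.
\end{rem}

\section{Summary}\label{s:sum}

Under the sign condition (H), the Hopf-type formula of \cite{CDM} extends to coupled piecewise affine running costs. The optimal trajectories have at most $2m+1$ arcs, and for costs presented as in Proposition~\ref{p:bit} the value can be computed to high precision in polynomial time. For the $\ell^1$ potential, $1$ is the largest bound on $\Delta(M)$ that guarantees polynomially many arcs. It is also the largest that permits polynomial-time evaluation, unless $\mathrm P=\mathrm{PSPACE}$. We have not implemented the algorithm or optimized its constants. Total variation on general graphs, which need not satisfy (H), is a natural next case.

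\appendix

\section{Some technical lemmas for Section~\ref{s:theory}}

For a Lipschitz curve $w\colon[0,t]\to\R^n$ define the dual value
\begin{equation}\label{eq:D}
\D(w)=\ip{x}{w(t)}-\Phi^*(w(0))-\int_0^t\Big(\tfrac12\|w\|_M^2+f^*(\dot w)\Big)ds .
\end{equation}
If $z(t)=x$, integration by parts gives
\begin{equation}\label{eq:gap}
\begin{split}
J(z)-\D(w)={}&\Big[\Phi(z(0))+\Phi^*(w(0))-\ip{w(0)}{z(0)}\Big]+\frac12\int_0^t\|\dot z-Mw\|_{M^{-1}}^2ds\\
&+\int_0^t\Big[f(z)+f^*(\dot w)-\ip{\dot w}{z}\Big]ds ,
\end{split}
\end{equation}
and all three terms are nonnegative. The next lemma is a special case of the duality in \cite{R}. It does not use (H).

\begin{lem}\label{l:dual}
Let $\Phi$ be convex and $t>0$. Problem \eqref{eq:oc} has a unique minimizer $\gamma$. The curve $w^*=M^{-1}\dot\gamma$ is Lipschitz, with $w^*(0)\in\partial\Phi(\gamma(0))$ and $\dot w^*\in\partial f(\gamma)$ almost everywhere. It is the unique maximizer of $\D$, and $\D(w^*)=V(x,t)$. Moreover, $w^*(t)$ is a subgradient of $V(\cdot,t)$ at $x$.
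\end{lem}

\begin{proof}
On $\{z\in H^1\colon z(t)=x\}$ the functional $J$ is continuous and strictly convex. It is coercive because $f$ and $\Phi$ have affine minorants. So $\gamma$ exists and is unique. The sum and chain rules for continuous convex functionals give $p\in\partial\Phi(\gamma(0))$ and a measurable $u(s)\in\partial f(\gamma(s))$ such that
\[
\ip{p}{\xi(0)}+\int_0^t\big(\ip{w^*}{\dot\xi}+\ip{u}{\xi}\big)ds=0\qquad\text{for all }\xi\in H^1\text{ with }\xi(t)=0 .
\]
Hence $\dot w^*=u$, which is bounded, and $w^*(0)=p$. With $z=\gamma$, the right side of \eqref{eq:gap} vanishes for $w=w^*$ and for no other $w$. Finally, $\D(w^*)$ is affine in $x$ with slope $w^*(t)$, and it minorizes $V(\cdot,t)$ by \eqref{eq:gap}.
\end{proof}

\begin{lem}\label{l:shape}
Let $g\colon[0,t]\to\R$ be continuous and $e\in[-\infty,+\infty]$. Suppose that $g$ is convex on every interval on which $g>e$, and concave on every interval on which $g<e$. Then $g$ is convex, concave or monotone. Consequently, for each $d\in\R$ there are $\alpha\le\beta$ such that $\operatorname{sgn}(g-d)$ is constant on each of $[0,\alpha)$, $(\alpha,\beta)$ and $(\beta,t]$.
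\end{lem}

\begin{proof}
If $g$ never equals $e$, it is convex or concave. Otherwise consider $|g-e|$, which is convex on each interval on which it is positive. Such an interval cannot have zeros at both ends, so the zero set is an interval. The function $|g-e|$ is convex and nonincreasing to the left of this interval, and convex and nondecreasing to the right. It is therefore convex on $[0,t]$. If $g-e$ does not change sign, then $g$ is convex or concave. If it does, then $g$ is monotone.

For the last assertion, take for $[\alpha,\beta]$ the set $\{g\le d\}$, $\{g\ge d\}$ or $\{g=d\}$, according as $g$ is convex, concave or monotone. If that set is empty, any choice works. In the first two cases we use that a convex function with an interior maximum is constant.
\end{proof}

\section{Proof of Proposition~\ref{p:alg}}\label{a:alg}

The substitution $y\mapsto M^{-1/2}y$ preserves (H) and the algorithm, so we assume $M=I$. Then $f$ is $\Lambda$-Lipschitz in the Euclidean norm $|\cdot|$. Write $V=V(x,1)$. Every curve with $z(1)=x$ satisfies
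\begin{equation}\label{eq:coercive}
J(z)\ge\Phi(x)+f(x)-2\Lambda\|\dot z\|_{L^2}+\tfrac12\|\dot z\|_{L^2}^2 .
\end{equation}
The constant curve has cost $\Phi(x)+f(x)$ for both $J$ and $J_\T$. Hence their minimizers have $\|\dot z\|_{L^2}\le4\Lambda$, and $V_\T-V\le2\Lambda^2$.

We analyze one round. It starts from a mesh $\T\subset h\mathbb Z$ with $\nu$ intervals and produces $\T^+\subset h\mathbb Z$. Let $\bar s_k$ be the midpoint of $K_k$, and put $\bar s_0=0$ and $\bar s_{L+1}=1$. The interval $W_k=[\bar s_k,\bar s_{k+1}]$ contains $s_k$ and has length $\omega_k$. Let $\Pi$ denote piecewise linear interpolation at the nodes $s_k$.

Call an element an \emph{end element} if it meets $\T$. By step 1, end elements have length $h$. So every point of $\T$ is a node, and there are at most $2\nu$ end elements. Every other element satisfies $|K|\le\dist(K,\T)$.

\begin{lem}\label{l:mesh}
We have $L\le1+3(\nu+1)\log_2(1/h)$, and adjacent elements have length ratio at most $2$. Let $B_i$ be a Bernstein polynomial of an interval $I$ of $\T$.
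\begin{itemize}
\item[(a)] If $s_k$ is interior to $I$, then $B_i\le\frac94B_i(s_k)$ on $W_k$.
\item[(b)] If the element $K\subset I$ is not an end element, then $B_i-\frac45\Pi B_i$ has nonnegative control points on $K$.
\end{itemize}
\end{lem}

\begin{proof}
For a given point and a given length, at most three dyadic intervals $K$ of that length are at distance less than $|K|$ from the point. This bounds the number of bisections.

Suppose $K,K'$ are adjacent and $|K|\ge4|K'|$. The parent $P$ of $K'$ was bisected and meets $K$, so $\dist(K,\T)<2|P|\le|K|$. As $|K|>h$, the interval $K$ would also have been bisected, a contradiction.

In (a), points of $W_k$ are within $\frac12\dist(s_k,\T)$ of $s_k$. So $\sigma$ and $1-\sigma$ are at most $3/2$ times their values at $s_k$.

In (b), the two outer control points are values of $B_i/5$. Let $K$ correspond to $[\sigma_0,\sigma_1]$, so that $\sigma_1\le2\sigma_0$. For $B_2$ the middle control point is
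\[
\sigma_0\sigma_1-\tfrac25(\sigma_0^2+\sigma_1^2)=\tfrac15(2\sigma_0-\sigma_1)(2\sigma_1-\sigma_0)\ge0 .
\]
The case of $B_0$ is symmetric. The middle control point on $K$ of the concave function $B_1$ is at least that of $\Pi B_1$, which is nonnegative.
\end{proof}

The optimality conditions for \eqref{eq:trap} provide $v_0\in\partial\Phi(X_0)$ and $u_k\in\partial f(X_k)$ with
\begin{equation}\label{eq:kkt}
v_{k+1}-v_k=\omega_ku_k
\end{equation}
for $0\le k<L$. Choose any $u_L\in\partial f(x)$ and define $v_{L+1}$ by \eqref{eq:kkt}. Let $w$ be the broken line with $w(\bar s_k)=v_k$. It has slope $u_k$ on $W_k$.

Call a pair $(y,\rho)$, consisting of an arc and a scalar quadratic, \emph{admissible} on an interval if its three control points lie in the epigraph of $f$. Admissibility is preserved by convex combinations and by restriction to subintervals.

\begin{lem}\label{l:mark}
The round adds at most $21m$ points to $\T$. Let $[s_a,s_b]$ be an interval of $\T^+$ that is not a marked element. Then $u_a=\dots=u_b=:u$, and there is an arc $Q$ on $[s_a,s_b]$ with $Q(s_k)=X_k$ and $\ddot Q=u$. Moreover, $f(Q)$ is a quadratic with second derivative $|u|^2$, and $(Q,f(Q))$ is admissible.
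\end{lem}

\begin{proof}
By \eqref{eq:kkt} and (H), Lemma~\ref{l:shape} applies to $\ip{c_j}{\Pi X}$. An element at whose two ends the signs of $\ip{c_j}{\Pi X}-d_j$ differ must contain $\alpha$ or $\beta$. So at most $4m$ elements have end values in different cells. Step 4 therefore adds at most $16m+3m+2\le21m$ points.

The elements $K_{a+1},\dots,K_b$ are unmarked. Hence $1\le a<b\le L-1$, and $X_{a-1},\dots,X_{b+1}$ lie in one cell $F$. By \eqref{eq:kkt} and \eqref{eq:uF}, $u_k=u_F$ for $a\le k\le b$. So $w$ is affine on $[s_a,s_b]$. Put $Q(s)=X_a+\int_{s_a}^sw$. The midpoint rule is exact for $w$, so $Q(s_k)=X_k$.

By Lemma~\ref{l:shape}, the sequence $(\ip{c_j}{v_k})_{k=1}^L$ is monotone or does not change sign. By the last marking rule, $\ip{c_j}{w}$ does not change sign on $[s_a,s_b]$. So $\ip{c_j}{Q}$ is monotone, and its middle control point lies between its end values. This holds for all $j$, so all three control points of $Q$ lie in $F$. The remaining claims follow because $f$ is affine on $F$.
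\end{proof}

Let $z$ be the minimizer of $J_\T$, and let $r$ be as in \eqref{eq:JT}. Varying the middle control point on an interval $I$ of $\T$ gives $\ddot z\in\partial f(b_1)$, so $|\ddot z|\le\Lambda$. We have $|b_2-b_0|\le4\Lambda$ and $|b_1-\frac12(b_0+b_2)|=|I|^2|\ddot z|/4\le\Lambda/4$. Hence the control points on $I$ are within $4\Lambda$ of each other. Define
\[
H_k(s)=r(s)+f^*(u_k)-\ip{u_k}{z(s)}=\sum_iB_i(s)\big[f(b_i)+f^*(u_k)-\ip{u_k}{b_i}\big].
\]
The brackets are nonnegative. On each interval of $\T$, both $r$ and $H_k$ oscillate by at most $8\Lambda^2$.

Put $\delta_k=\dot z(\bar s_k)-v_k$ and
\[
\Gamma=\big[\Phi(z(0))+\Phi^*(v_0)-\ip{v_0}{z(0)}\big]+\frac12\sum_{k=1}^Lh_k|\delta_k|^2+\sum_{k=0}^L\omega_kH_k(s_k).
\]
All terms are nonnegative. The slope of $\Pi z$ on $K_k$ is $\dot z(\bar s_k)$, so summation by parts with \eqref{eq:kkt} gives
\begin{equation}\label{eq:Gamma}
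\Gamma=\Phi(z(0))+\int_0^1\Big(\tfrac12|(\Pi z)'|^2+\Pi r\Big)-\Phi(X_0)-\int_0^1\Big(\tfrac12|(\Pi X)'|^2+\Pi f(X)\Big).
\end{equation}
The next two lemmas show that $\Gamma$ bounds the current error and that the round gains a fixed fraction of $\Gamma$.

\begin{lem}\label{l:lower}
$V_\T-V\le\frac94\Gamma+9\Lambda^2\nu h$.
\end{lem}

\begin{proof}
We have $V\ge\D(w)$, and \eqref{eq:gap} gives
\[
V_\T-\D(w)=\big[\Phi(z(0))+\Phi^*(v_0)-\ip{v_0}{z(0)}\big]+\frac12\int_0^1|\dot z-w|^2+\sum_{k=0}^L\int_{W_k}H_k .
\]
Suppose $s_k\notin\T$. Lemma~\ref{l:mesh}(a) gives $\int_{W_k}H_k\le\frac94\omega_kH_k(s_k)$. The function $\dot z-w$ is affine on $W_k$ with end values $\delta_k$ and $\delta_{k+1}$. Since adjacent elements have length ratio at most $2$,
\[
\int_{W_k}|\dot z-w|^2\le\frac{\omega_k}2\big(|\delta_k|^2+|\delta_{k+1}|^2\big)\le h_k|\delta_k|^2+h_{k+1}|\delta_{k+1}|^2 .
\]
The sets $W_k$ with $s_k\in\T$ consist of $2\nu$ halves of end elements, of total length $\nu h$. On each of these sets $H_k\le H_k(s_k)+8\Lambda^2$. On a half of an end element $K_i$ we have $|\dot z-w|\le|\delta_i|+\Lambda h$, so the integral of $|\dot z-w|^2$ over it is at most $h|\delta_i|^2+\Lambda^2h^3$.

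Each term $h_k|\delta_k|^2$ is used twice in these bounds, once for each half of $K_k$. Summing gives $V_\T-\D(w)\le\frac94\Gamma+8\Lambda^2\nu h+\Lambda^2\nu h^3$.
\end{proof}

\begin{lem}\label{l:upper}
$V_{\T^+}\le V_\T-\frac{16}{25}\Gamma+\frac{64}5\Lambda^2\nu h$.
\end{lem}

\begin{proof}
On the intervals of $\T^+$ define
\[
(\xi,\rho)=\begin{cases}
(Q,f(Q))&\text{on the intervals of Lemma~\ref{l:mark}},\\
\Pi(X,f(X))&\text{on marked end elements},\\
(z,r)-\Pi(z,r)+\Pi(X,f(X))&\text{on the other marked elements}.
\end{cases}
\]
In all cases $(\xi,\rho)(s_k)=(X_k,f(X_k))$. Let $(z^+,r^+)=\frac15(z,r)+\frac45(\xi,\rho)$. Then $z^+$ is continuous and $z^+(1)=x$.

The pair $(z^+,r^+)$ is admissible on every interval of $\T^+$. In the first two cases it is a convex combination of admissible pairs. In the third case
\[
(z^+,r^+)=\sum_i\big(B_i-\tfrac45\Pi B_i\big)(b_i,f(b_i))+\tfrac45\Pi(X,f(X)).
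\]
This is a combination of five points of the epigraph. Its weights sum to one, and they have nonnegative control points by Lemma~\ref{l:mesh}(b).

Admissibility and convexity now give
\begin{equation}\label{eq:mix}
V_{\T^+}\le\Phi(z^+(0))+\int_0^1\big(\tfrac12|\dot z^+|^2+r^+\big)\le\tfrac15V_\T+\tfrac45S,\qquad S:=\Phi(X_0)+\int_0^1\big(\tfrac12|\dot\xi|^2+\rho\big).
\end{equation}
For an arc $y$ and a scalar quadratic $g$ on an element $K$,
\[
\int_K\big(\tfrac12|\dot y|^2+g\big)=\int_K\big(\tfrac12|(\Pi y)'|^2+\Pi g\big)+\frac{|K|^3}{12}\big(\tfrac12|\ddot y|^2-\ddot g\big).
\]
Together with \eqref{eq:Gamma}, this yields
\[
S-V_\T=-\Gamma+\sum_K\epsilon_K,\qquad
\epsilon_K=\frac{|K|^3}{12}\Big(\tfrac12|\ddot\xi|^2-\ddot\rho-\tfrac12|\ddot z|^2+\ddot r\Big).
\]
In the third case $\epsilon_K=0$. In the second case $\epsilon_K\le\frac{|K|^3}{12}\ddot r=\int_K(\Pi r-r)\le8\Lambda^2h$.

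In the first case let $K=K_k$. Then $u_{k-1}=u_k=u$ and $H_{k-1}=H_k=:H$. Since $\ddot\xi=u$, $\ddot\rho=|u|^2$ and $\ddot r=\ddot H+\ip{u}{\ddot z}$,
\[
\epsilon_K=\frac{|K|^3}{12}\Big(\ddot H-\tfrac12|\ddot z-u|^2\Big)\le\int_K(\Pi H-H).
\]
On an end element this is at most $8\Lambda^2h$. On any other element Lemma~\ref{l:mesh}(b) gives $H\ge\frac45\Pi H$, so
\[
\epsilon_K\le\frac15\cdot\frac{h_k}2\big(H_{k-1}(s_{k-1})+H_k(s_k)\big).
\]
Hence $\sum_K\epsilon_K\le\frac15\Gamma+16\Lambda^2\nu h$, and the claim follows from \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:alg}]
Eliminating $\Gamma$ between Lemmas~\ref{l:lower} and~\ref{l:upper}, and using $\frac{16}{25}\cdot\frac49>\frac14$, gives
\[
V_{\T^+}-V\le\tfrac34(V_\T-V)+16\Lambda^2\nu h .
\]
By Lemma~\ref{l:mark}, $\nu\le1+21mR$ throughout, and Lemma~\ref{l:mesh} bounds $L$. After $R$ rounds,
\[
\hat V-V\le2\Lambda^2(3/4)^R+64\Lambda^2(1+21mR)h\le\varepsilon .
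\]
Finally, \eqref{eq:gap} with $w=w^*$ gives $\frac12\|\dot{\hat\gamma}-\dot\gamma\|_{L^2}^2\le J(\hat\gamma)-V\le\varepsilon$. Both curves end at $x$, so the uniform bound follows.
\end{proof}

\section{Proof of Proposition~\ref{p:sharp}(b) and (c)}\label{a:hard}

We first build a hard problem with a diagonal kinetic matrix and a state cost of the form $\|Az-b\|_1$. We then convert it to the required form.

\subsection{A counter program}

Deciding a quantified Boolean formula $Q_1\xi_1\cdots Q_\ell\xi_\ell\,\psi(\xi)$ is PSPACE-complete. Let $\chi\in\{0,1\}$ be its truth value. Following the idea of \cite[Lemma~4.7]{K}, we evaluate it with counters $y_0,\dots,y_\ell$, each of which reads only the next one.

For $\pi\in\{0,1\}^\ell$, let $P(\pi,\pm)$ be the instruction ``add $\pm1$ to $y_\ell$ if $\psi(\pi)$ holds''. For $\pi\in\{0,1\}^k$ with $k<\ell$, let $P(\pi,\pm)$ be the sequence
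\[
P(\pi0,+);\quad P(\pi1,+);\quad\text{add $\pm1$ to $y_k$ if $y_{k+1}\ge\vartheta_k$};\quad P(\pi0,-);\quad P(\pi1,-),
\]
where $\vartheta_k=1$ if $Q_{k+1}=\exists$ and $\vartheta_k=2$ otherwise. Suppose that $y_{k+1},\dots,y_\ell$ start at zero. By induction, $P(\pi,\pm)$ returns them to zero and changes $y_k$ by $\pm$ the truth value of the subformula determined by $\pi$.

Started from zero, $P(\emptyset,+)$ therefore ends with $y_0=\chi$ and all other counters zero. It has fewer than $4^{\ell+1}$ instructions, exactly one of which addresses $y_0$. The $i$-th instruction can be computed from $i$ in polynomial time.

Put $\kappa=2\ell+3$ and $T=2^\kappa$. Let $\bar y_k\colon[0,T]\to\R$ start at rest at $0$. If instruction $i\ge0$ changes $y_k$ by $\pm1$, give $\bar y_k$ the acceleration $\pm1$ on $(2i,2i+1)$ and $\mp1$ on $(2i+1,2i+2)$. For $k=0$ omit the second half. All other accelerations are zero. For $k\ge1$, the curve $\bar y_k$ rests at the current value of the counter whenever another counter is addressed. All $\bar y_k$ are $1$-Lipschitz, and
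\[
\bar y_k(T)=0\quad(k\ge1),\qquad\dot{\bar y}_0(T)=\chi .
\]

Let $\cl(\lambda)$ be the median of $0$, $1$ and $\lambda$. A \emph{gate} is a signal obtained by applying $\cl$ to an affine function of earlier signals. The first signal is the \emph{clock} $s$. Put $\zeta=1/(64T^2)$, and call a time $s$ \emph{good} if $\dist(s,\mathbb Z)\ge\zeta$. At good times the gates
\[
\beta_l=\cl\Big(\zeta^{-1}\Big(s-2^l-\sum_{l'>l}2^{l'}\beta_{l'}\Big)\Big),\qquad l=\kappa-1,\dots,0,
\]
are the binary digits of $\lfloor s\rfloor$.

The gate $\cl(2-a-a')$ computes NAND. We can therefore construct in polynomial time further gates with outputs $a_k^\pm$ that have the following meaning at good times. The output $a_k^\pm$ is $1$ if the current unit interval prescribes acceleration $\pm1$ for $\bar y_k$, provided the test on $y_{k+1}$ succeeds, and it is $0$ otherwise. For $k=\ell$ we include the test $\psi(\pi)$ in $a_\ell^\pm$. Define
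\[
\alpha_\ell^\pm=a_\ell^\pm,\qquad\alpha_k^\pm=\cl\big(a_k^\pm+\cl(y_{k+1}-\vartheta_k+1)-1\big)\quad(k<\ell).
\]

List all signals as $z_1,\dots,z_{n_0}$. The clock comes first, then the gates that depend only on the clock, and then, for $k=\ell,\dots,0$, the remaining gates defining $\alpha_k^\pm$ followed by $y_k$. Bars denote the ideal values. Thus $\bar z_1(s)=s$, and a gate has $\bar z_i=\cl(\lambda_i(\bar z))$, where $\lambda_i$ is affine in the earlier variables and has integer coefficients. At good times,
\[
\bar\alpha_k^\pm\in\{0,1\},\qquad\ddot{\bar y}_k=\bar\alpha_k^+-\bar\alpha_k^- .
\]
Let $S\ge2$ bound the sum of the absolute values of the coefficients of each $\lambda_i$. All ideal signals are Lipschitz with constant $L_0=S^{n_0}$.

\subsection{An optimal trajectory that follows the program}

Put $\mu=1/(32n_0L_0(T^2+L_0^2))$ and $B=4T^2$. Assign to each variable a mass $\mu_i$ and a cost $f_i$ as follows:
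\[
\begin{array}{lll}
\text{clock:}&\mu_i=1,&f_i=0;\\[2pt]
\text{gate:}&\mu_i=\mu,&f_i=|z_i|+|z_i-1|+|z_i-\lambda_i(z)|;\\[2pt]
\text{counter }y_k\text{:}&\mu_i=1,&f_i=\frac12|y_k+B(2\alpha_k^+-1)|+\frac12|y_k-B(2\alpha_k^--1)|.
\end{array}
\]
Let $C\ge1$ be the sum of the absolute values of all coefficients in the $f_i$, and let $\rho=\mu/C$. Consider \eqref{eq:oc} with horizon $T$, running cost $\sum_i\rho^i(\frac12\mu_i\dot z_i^2+f_i)$, and initial cost $\ip{p_0}{z}=\rho z_1$. Let $V_0$ be its value as a function of the terminal point.

We use two terminal points $x^0$ and $x^1$. Both agree with $\bar z(T)$ except in the last coordinate $y_0$, which is $0$ and $1$ respectively. No gate reads $y_0$, and the other ideal counters end at zero, so these points can be computed in polynomial time. All data have polynomial bit size.

Let $z$ be the optimal trajectory for either terminal point. Each $f_i$ depends only on $z_1,\dots,z_i$. By Lemma~\ref{l:dual} and the choice of $\rho$,
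\[
|\mu_i\ddot z_i-g_i|\le\mu\quad\text{a.e.},\qquad\dot z_1(0)=1,\qquad\dot z_i(0)=0\quad(i>1),
\]
where $g_i(s)$ is a subgradient of $f_i$ with respect to $z_i$. Call $\max_s|z_i-\bar z_i|$ the \emph{error} of $z_i$. The clock has error at most $\mu T^2$.

\begin{lem}\label{l:gate}
If $z_i$ is a gate and $|\lambda_i(z)-\lambda_i(\bar z)|\le E$ on $[0,T]$, then $z_i$ has error at most $E+\mu L_0^2$.
\end{lem}

\begin{proof}
Fix $s_0\in[0,T]$ and let $\phi(s)=\bar z_i(s_0)+E+\mu L_0^2+(s-s_0)^2/(4\mu)$. Then
\[
\phi(s)\ge\bar z_i(s_0)+E+L_0|s-s_0|\ge\bar z_i(s)+E\ge\cl(\lambda_i(z(s))).
\]
Where $z_i>\phi$, the value $z_i$ exceeds at least two of the numbers $0,1,\lambda_i(z)$. There $g_i\ge1$, so $\mu\ddot z_i\ge1-\mu\ge\mu\ddot\phi$. Thus $z_i-\phi$ is convex wherever it is positive. It is nonpositive at $T$ and has nonnegative derivative at $0$, so it is nowhere positive. Evaluating at $s_0$ gives the upper bound. The lower bound is symmetric.
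\end{proof}

By induction, the gates that depend only on the clock have error at most $n_0L_0\mu(T^2+L_0^2)=1/32$. Note also that $\mu T^2$ and $\mu L_0^2$ are at most $1/32$.

We treat the counters in the order $k=\ell,\dots,0$. Suppose that $\alpha_k^\pm$ have error at most $1/4$, as they do for $k=\ell$. From $|\ddot y_k|\le2$, $\dot y_k(0)=0$ and $|y_k(T)|\le1$ we get $|y_k|\le1+T^2<B/2$. Hence at good times the subgradient $g_i$ belonging to $y_k$ equals $\bar\alpha_k^+-\bar\alpha_k^-=\ddot{\bar y}_k$. The other times have measure $2\zeta T$, and there the two quantities differ by at most $2$. Therefore
\[
|\dot y_k-\dot{\bar y}_k|\le(4\zeta+\mu)T\le\frac1{8T}.
\]
For $k\ge1$ the terminal values agree, so $y_k$ has error at most $1/8$. Two applications of Lemma~\ref{l:gate} show that $\alpha_{k-1}^\pm$ have error at most $1/8+3/32<1/4$, and the induction continues.

For $k=0$ we obtain $|\dot y_0(T)-\chi|\le1/8$. By Lemma~\ref{l:dual}, $\rho^{n_0}\dot y_0(T)$ is the last coordinate of a subgradient of $V_0$. Using this at both $x^0$ and $x^1$ gives
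\begin{equation}\label{eq:chi}
\big|\rho^{-n_0}\big(V_0(x^1)-V_0(x^0)\big)-\chi\big|\le\tfrac18 .
\end{equation}

\subsection{Conversion to a nearly dominant matrix}

The problem above has a diagonal kinetic matrix $M_0$ and state cost $f(z)=\|Az-b\|_1$, where $A$ has $m_0$ rows, say. The rows contributed by the first gate show that $p_0=A^Tq$ for some rational $q$. For a positive semidefinite matrix $G$ define
\[
W(y,q,G)=\max\left\{\ip{y}{\omega(T)}-\frac12\int_0^T\ip{\omega}{G\omega}\,ds\colon\omega(0)=q,\ \|\dot\omega\|_\infty\le1\right\}.
\]
If $G$ is positive definite, Lemma~\ref{l:dual} shows that this is the value of \eqref{eq:oc} at $(y,T)$ for $U=-\|\cdot\|_1$, $M=G$ and $\Phi=\ip{q}{\cdot}$.

Now take $G=AM_0A^T$. We have $f^*(u)=\min\{\ip{b}{\sigma}\colon A^T\sigma=u,\ \|\sigma\|_\infty\le1\}$, and the minimizer of least Euclidean norm depends measurably on $u$. Substituting $w=A^T\omega$ in \eqref{eq:D} therefore gives
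\begin{equation}\label{eq:V0}
V_0(x)=\ip{b}{q}+W(Ax-b,q,G).
\end{equation}
For $\delta>0$ put $G_\delta=G+\delta I$. Every feasible $\omega$ satisfies $\|\omega(s)\|_\infty\le\|q\|_\infty+T$, so
\begin{equation}\label{eq:reg}
0\le W(y,q,G)-W(y,q,G_\delta)\le\tfrac12\delta Tm_0(\|q\|_\infty+T)^2 .
\end{equation}
Finally, set $n=2m_0$ and
\[
M=\begin{pmatrix}I+\tau G_\delta&-I\\-I&I\end{pmatrix},
\]
where the rational number $\tau>0$ is chosen so that the absolute row sums of $\tau G_\delta$ are at most $\eta$. Then $\Delta(M)\le1+\eta$. The quadratic form of $M$ at $(\omega,\omega')$ is $\tau\ip{\omega}{G_\delta\omega}+|\omega-\omega'|^2$. So $M$ is positive definite, and
\begin{equation}\label{eq:block}
W\big((\tau y,0),(q,q),M\big)=\tau\,W(y,q,G_\delta),
\end{equation}
with the maximum attained at $\omega'=\omega$.

\begin{proof}[Proof of (c)]
Choose $\delta$ so that the right side of \eqref{eq:reg} equals $\rho^{n_0}/16$. Both $\delta$ and $\tau$ can be taken of polynomial bit size. Evaluate the left side of \eqref{eq:block} to within $\tau\rho^{n_0}/16$ at $y=Ax^0-b$ and at $y=Ax^1-b$. By \eqref{eq:chi}--\eqref{eq:block}, the two answers determine $\chi$ with error at most $3/8$.
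\end{proof}

\begin{proof}[Proof of (b)]
Take any $\kappa\ge1$ and $T=2^\kappa$. Keep only the clock and the $\kappa$ digit gates, with terminal point $x=\bar z(T)$. Then $m_0=3\kappa$ and $n=6\kappa$. At the times $i+\frac12$, $0\le i<T$, the coordinate $\beta_0$ of the optimal trajectory $z$ is within $1/32$ of $i\bmod2$. One coordinate of $Az-b$ is a positive multiple of $\beta_0$.

Let $\omega_\delta$ be the maximizer for $W(Ax-b,q,G_\delta)$. By \eqref{eq:V0} and \eqref{eq:reg}, $\D(A^T\omega_\delta)\to V_0(x)$ as $\delta\to0$. By \eqref{eq:gap}, $M_0A^T\omega_\delta\to\dot z$ in $L^2$.

In the problem with matrix $M$, the first block of the optimal trajectory has velocity $\tau G_\delta\omega_\delta$ and ends at $\tau(Ax-b)$. After division by $\tau$, this block therefore converges uniformly to $Az-b$. For small $\delta$, one of its coordinates has a derivative that alternates in sign at $T-1$ successive times. The derivative of an arc is affine, so an arc contains at most two of these times. At least $T/2=2^{n/6-1}$ arcs are needed.
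\end{proof}

\end{document}
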